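\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[DDP with stale cuts]{Dual Dynamic Programming with stale cuts: instance-wise lower bounds and cut lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how few iterations Dual Dynamic Programming (DDP) can take on a given linear program if its trial points and its cut selection are as favorable as possible. Let $\Delta$ be the sum, over the $T$ stages, of the dimension of the smallest face of the stage feasible set that contains the optimal decision. For almost every cost vector, DDP with basic dual solutions needs at least $1+\Delta$ iterations to make its lower bound exact, and this bound is sharp. On every well-conditioned problem, the error after $K$ iterations is at least $a\Delta-a'K$, with $a,a'>0$ independent of $T$. The obstruction disappears if the intercepts of old cuts are recomputed. We show that this variant reaches any fixed error per stage in a number of iterations independent of $T$. On a standard inventory problem for which DDP needs $\Omega(T)$ iterations, it terminates exactly in $O(1)$ iterations.
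\end{abstract}

\maketitle

\section{Introduction}

Dual Dynamic Programming (DDP), like its stochastic version SDDP \cite{pereira}, sweeps repeatedly through the $T$ stages of a convex problem and adds one cut per sweep to a lower model of each cost-to-go function. Many of these cuts end up dominated. The Territory algorithm \cite{pfeiffer}, Level 1 \cite{matos} and limited memory Level 1 \cite{guigues} are designed to leave them out.

Guigues \cite{guigues} studied the convergence of DDP with these strategies and tested them on an inventory problem with a scalar state. Plain DDP took 17 iterations for $T=96$ and 72 iterations for $T=600$. Yet at the stages he inspected, limited memory Level 1 finished with a single cut. Why are so many sweeps needed to find so few useful cuts? Could better trial points, or a better selection, have avoided them? More generally, \emph{how few iterations can DDP possibly take on a given problem?}

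The existing complexity theory deals with the worst case. Lan \cite{lan} and Zhang and Sun \cite{zs} proved upper bounds that are polynomial in $T$ for a fixed state dimension $n$. For an error $\delta T$, the bound of \cite{zs} is $O(T\delta^{-n})$ iterations. Lecl\`ere \cite{leclere} obtained $O(T\delta^{-n-1})$ for SDDP with random sampling, and removed the factor $T$ when costs are discounted. The bounds of \cite{barros} do not depend on $n$ but grow very quickly with $T$. The lower bounds of \cite{zs,zsdr} concern specially constructed problems. The one in \cite{zs} for convex problems is of order $(T/\varepsilon)^{n/2-1}$ for an error $\varepsilon$, so it does not grow with $T$ when $\varepsilon=\delta T$. We know of no lower bound that grows with $T$ and can be read off a given instance.

We obtain such bounds for linear programs. Let $d_t$ be the dimension of the smallest face of the stage-$t$ feasible set containing the optimal decision, and let $\Delta=\sum_t d_t$. The first two results below hold for all trial points and all cut selection strategies, as long as the cuts come from basic dual solutions.
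\begin{itemize}
\item[(A)] For almost every cost vector, DDP needs at least $1+\Delta$ iterations to make its lower bound exact (Theorem \ref{thexact}). Equality occurs for every choice of $d_1,\ldots,d_{T-1}$ (Proposition \ref{propsharp}). For the two instances above the bound equals 9 and 51.
\item[(B)] For every problem with condition number at most $\kappa$, in the sense of Assumption (H4), the error of the lower bound after $K$ iterations is at least $\Delta/(19\kappa^{17})-3\kappa^2K$ (Theorem \ref{thapprox}). So the factor $T$ in the upper bounds is present on \emph{every} well-conditioned family in which $\Delta$ is proportional to $T$.
\item[(C)] If old cuts are \emph{lifted}, meaning that their slopes are kept and their intercepts recomputed, the number of iterations needed for an error $\delta T$ does not depend on $T$, with no discounting (Theorem \ref{thlift}). On the inventory problem the same holds for exact termination (Theorem \ref{thinv}). The number of stage-size linear programs solved falls from $\Omega(T^2)$ to $O(T)$.
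\end{itemize}

For $T=2$, (A) is the familiar fact that $d+1$ generic cuts are needed to hold a minimizer inside a face of dimension $d$. The new point is that these delays add up over the stages, although all stages receive a cut at every iteration. The quantity $\Delta$ measures how far the optimal basis is from having square invertible diagonal blocks, a classical issue for the simplex method on staircase programs \cite{fourer}. Lifting has several precedents. Optimizing the intercept for a given slope is the basic step of max-plus methods \cite{akian} and of strengthened Benders cuts \cite{zou}, and batch learning SDDP \cite{avila} refreshes its models by returning to old trial points. Our contribution in (C) is the analysis.

Sections \ref{secpb} and \ref{secalgo} present the problems and the algorithms. Sections \ref{secexact} and \ref{secapprox} prove the lower bounds, Section \ref{seclift} analyzes lifting, and Section \ref{secinv} treats the inventory problem.

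Some notation:
\par - $x(i)$ is the $i$-th component of $x$, and $a_+=\max(a,0)$, $a_-=\max(-a,0)$.
\par - $x[S]$ and $A[S]$ are the components of $x$ and the columns of $A$ with indices in $S$.
\par - $\|\cdot\|_p$ is the $\ell_p$ norm or the matrix norm it induces.

\section{Problem formulation}\label{secpb}

Given $x_0$, we study
\begin{equation}\label{lp}
\min\Big\{\sum_{t=1}^T\ip{c_t}{x_t}\;:\;A_tx_t+B_tx_{t-1}=b_t,\ x_t\ge0,\ t=1,\ldots,T\Big\},
\end{equation}
where $A_t$ has size $m_t\times n_t$. The cost-to-go functions are $\Q_{T+1}\equiv0$ and
$$
\Q_t(x)=\inf\{\ip{c_t}{y}+\Q_{t+1}(y)\;:\;A_ty+B_tx=b_t,\ y\ge0\}.
$$
Our standing assumption is:
\begin{itemize}
\item[(H1)] Problem \eqref{lp} has an optimal solution, and each $A_t$ has rank $m_t$.
\end{itemize}
Fix an optimal solution $x^*$, put $x_0^*=x_0$, and define
$$
S_t=\{i:x_t^*(i)>0\},\qquad d_t=|S_t|-\operatorname{rank}A_t[S_t],\qquad \Delta=\sum_{t=1}^Td_t .
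$$

\par\textbf{Comments on the definition.} The integer $d_t$ is the dimension of the smallest face of the polyhedron $\{y\ge0:A_ty=b_t-B_tx_{t-1}^*\}$ that contains $x_t^*$. It counts the directions in which the constraints of stage $t$ leave $x_t^*$ free to move both ways, so that only the cost-to-go function can hold it in place. Converting inequalities to equalities with slack variables does not change $d_t$.

\section{Algorithms}\label{secalgo}

\subsection{DDP with arbitrary trial points and cut selection}\label{secddp}

We write $\C_t^k(x)=\alpha_t^k+\ip{\beta_t^k}{x}$ for the cut of index $k$ for $\Q_t$. The only cut for $\Q_{T+1}$ is the zero function, to which we give index 1. For $t=2,\ldots,T$ there is an initial constant cut $\C_t^0\equiv\ell_t\le\Q_t(x_{t-1}^*)$, which is omitted if $\ell_t=-\infty$.

Iteration $k\ge1$ computes at most one cut $\C_t^k$ for each $t=1,\ldots,T$. To do so it picks any trial point $x$ (with $x=x_0$ if $t=1$) and any nonempty set $J\subseteq\{0,\ldots,k\}$ of indices of cuts available for $\Q_{t+1}$, and solves
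$$
\min\Big\{\ip{c_t}{y}+\max_{j\in J}\C_{t+1}^j(y)\;:\;A_ty+B_tx=b_t,\ y\ge0\Big\}.
$$
The dual feasible set is $\Pi_t((\beta_{t+1}^j)_{j\in J})$, where for a finite family of slopes
\begin{equation}\label{dualset}
\Pi_t((\beta^j)_{j})=\Big\{(\lambda,\mu):\ \mu\ge0,\ \sum_j\mu_j=1,\ \rho:=c_t+\sum_j\mu_j\beta^j-A_t^\top\lambda\ge0\Big\}.
\end{equation}
A dual solution $(\lambda,\mu)$ gives the cut
$$
\C_t^k(\cdot)=\ip{\lambda}{b_t-B_t\,\cdot}+\sum_{j\in J}\mu_j\alpha_{t+1}^j .
$$
As in the finite convergence proofs of \cite{philpott,guigues}, we suppose that the solver returns vertices, as the simplex method does:
\begin{itemize}
\item[(H2)] Every dual solution used to build a cut is an extreme point of \eqref{dualset}.
\end{itemize}
We call any such sequence of computations a \emph{run}. Its lower bound after $K$ iterations is
$$
\underline{\Q}_K=\max_{k\le K}\C_1^k(x_0),
$$
with $\max\emptyset=-\infty$. Runs include forward-backward DDP and the forward-only DDP described in \cite{guigues}, with any of the selection strategies above. They also include methods that know $x^*$ and use it to choose trial points and cuts.

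\begin{lemma}\label{lemid}
Let $\C_t^k$ be a cut of a run, built from $(\lambda,\mu)$, and let $\rho$ be as in \eqref{dualset}.
\begin{itemize}
\item[(i)] For all $x,y$ with $A_ty+B_tx=b_t$, whatever the signs of the components of $y$,
\begin{equation}\label{identity}
\C_t^k(x)=\ip{c_t}{y}+\sum_{j\in J}\mu_j\C_{t+1}^j(y)-\ip{\rho}{y}.
\end{equation}
\item[(ii)] $\C_t^k(x_{t-1}^*)\le\Q_t(x_{t-1}^*)$.
\item[(iii)] The columns $i$ of $A_t$ with $\rho(i)=0$ span $\R^{m_t}$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), write $\ip{\lambda}{b_t-B_tx}=\ip{A_t^\top\lambda}{y}$ and use the definition of $\rho$. Item (ii) follows from (i) at $(x_{t-1}^*,x_t^*)$ by backward induction. If (iii) failed, some $\xi\neq0$ would be orthogonal to these columns. Then $(\lambda\pm\varepsilon\xi,\mu)$ would be dual feasible for small $\varepsilon>0$, contradicting (H2).
\end{proof}

\subsection{DDP with cut lifting}\label{secliftalgo}

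For this variant we collect in a polyhedron $\mathcal X_t$ the sign constraints and the equations of stage $t$ that do not involve $x_{t-1}$. Here and in Section \ref{seclift}, $A_tx_t+B_tx_{t-1}=b_t$ denotes only the remaining, coupling, equations. We are given bounded boxes $\Lambda_t$ such that $\Lambda_1\times\cdots\times\Lambda_T$ contains an optimal Lagrange multiplier $\lambda^*$ of these equations. As in \cite{zs}, bounding the multipliers amounts to using an exact penalty:
$$
f_t(y,x)=\ip{c_t}{y}+\max_{\lambda\in\Lambda_t}\ip{\lambda}{b_t-B_tx-A_ty}.
$$
For $P\subseteq\Lambda_t$ and a function $V$, set
\begin{equation}\label{liftop}
(\mathcal L_t^PV)(x)=\max_{\lambda\in P}\ \inf_{y\in\mathcal X_t}\big\{\ip{c_t}{y}+\ip{\lambda}{b_t-B_tx-A_ty}+V(y)\big\}.
\end{equation}
This is a maximum of cuts, one of slope $-B_t^\top\lambda$ for each $\lambda\in P$. The operator $\mathcal L_t^P$ is nondecreasing in $P$ and in $V$, and commutes with the addition of constants. For finite polyhedral convex $V$, linear programming duality gives $(\mathcal L_t^{\Lambda_t}V)(x)=\inf_{y\in\mathcal X_t}f_t(y,x)+V(y)$.

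Start from $P_t^0=\{\lambda_t^0\}$ with any $\lambda_t^0\in\Lambda_t$. Iteration $k\ge1$ has two steps.
\par\textbf{Lifting.} Put $V_{T+1}^k\equiv0$ and $V_t^k=\mathcal L_t^{P_t^{k-1}}V_{t+1}^k$ for $t=T,\ldots,1$.
\par\textbf{Forward pass.} Put $x_0^k=x_0$. For $t=1,\ldots,T$, compute
$$
\theta_t^k=\min_{y\in\mathcal X_t}f_t(y,x_{t-1}^k)+V_{t+1}^k(y)=(\mathcal L_t^{\Lambda_t}V_{t+1}^k)(x_{t-1}^k),
$$
a minimizer $x_t^k$, and a maximizer $\lambda_t^k\in\Lambda_t$ in \eqref{liftop}. Put $P_t^k=P_t^{k-1}\cup\{\lambda_t^k\}$.

As in forward-only DDP, each stage acquires one slope per iteration. Lifting costs one linear program per stored slope, so $K$ iterations solve $O(K^2)$ linear programs per stage. All these programs have finite values in the two settings considered below.

\section{Lower bound for exact convergence}\label{secexact}

Call $\C_t^k$ \emph{tight} if $\C_t^k(x_{t-1}^*)=\Q_t(x_{t-1}^*)$. We will see that the slopes of tight cuts lie in the finite sets defined by $\mathcal B_{T+1}=\{0\}$ and
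$$
\mathcal B_t=\{-B_t^\top\lambda\;:\;(\lambda,\mu)\mbox{ is an extreme point of }\Pi_t(\mathcal B_{t+1})\mbox{ with }\rho[S_t]=0\}.
$$
We need the costs to be in general position with respect to these sets:
\begin{itemize}
\item[(H3)] For each $t$ and each nonempty $E\subseteq\mathcal B_{t+1}$ with $|E|\le d_t$, there are no $\beta\in\operatorname{conv}E$ and $\lambda\in\R^{m_t}$ with $(c_t+\beta-A_t^\top\lambda)[S_t]=0$.
\end{itemize}

\begin{lemma}\label{lemgeneric}
Fix the matrices $A_t,B_t$. For all $c=(c_1,\ldots,c_T)$ outside a set of Lebesgue measure zero, (H3) holds for all $b_1,\ldots,b_T,x_0$ and every optimal solution $x^*$.
\end{lemma}
\begin{proof}
There are finitely many choices of $t$ and of $S_t,\ldots,S_T$. Fix one. The finite set $\mathcal B_{t+1}$ is then determined by $c_{t+1},\ldots,c_T$. If (H3) fails at stage $t$ for a set $E$, then
$$
c_t[S_t]\in\operatorname{range}(A_t[S_t]^\top)-\operatorname{aff}\{\beta[S_t]:\beta\in E\}.
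$$
This affine space has dimension at most $\operatorname{rank}A_t[S_t]+d_t-1=|S_t|-1$. So when the other cost vectors are fixed, the bad values of $c_t$ lie in finitely many hyperplanes. The set of bad $c$ is semialgebraic, because $|\mathcal B_s|$ is bounded in terms of the dimensions. It is therefore measurable, and Fubini's theorem concludes.
\end{proof}

\begin{thm}[Number of iterations needed for an exact lower bound]\label{thexact}
Let (H1)--(H3) hold, and let $\ell_t<\Q_t(x_{t-1}^*)$ for $t=2,\ldots,T$. In any run, a tight cut $\C_t^k$ satisfies
$$
k\ge1+\sum_{s=t}^Td_s .
$$
In particular, $\underline{\Q}_K=\Q_1(x_0)$ implies $K\ge1+\Delta$.
\end{thm}
\begin{proof}
Put $k_t=1+\sum_{s\ge t}d_s$. We prove by backward induction that every tight cut $\C_t^k$ has $k\ge k_t$ and $\beta_t^k\in\mathcal B_t$. This is true for $t=T+1$.

Assume it for $t+1$, and let $\C_t^k$ be tight. It is not an initial cut, so it is built from some $(\lambda,\mu)$. By \eqref{identity},
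$$
0=\Q_t(x_{t-1}^*)-\C_t^k(x_{t-1}^*)=\ip{\rho}{x_t^*}+\sum_{j\in J}\mu_j\big(\Q_{t+1}(x_t^*)-\C_{t+1}^j(x_t^*)\big).
$$
All terms on the right are nonnegative. Hence $\rho[S_t]=0$, and $\C_{t+1}^j$ is tight for every $j$ in $J_+=\{j:\mu_j>0\}$. By induction, $J_+\subseteq\{k_{t+1},\ldots,k\}$ and $E=\{\beta_{t+1}^j:j\in J_+\}\subseteq\mathcal B_{t+1}$.

The slopes indexed by $J_+$ are distinct: otherwise weight could be moved in both directions between two equal slopes, contradicting (H2). Deleting or inserting zero components of $\mu$ preserves extremality. So $(\lambda,\mu)$ defines an extreme point of $\Pi_t(\mathcal B_{t+1})$, and $\beta_t^k\in\mathcal B_t$.

Finally, $\rho[S_t]=0$ and (H3) give $|J_+|=|E|\ge d_t+1$. Therefore $k\ge k_{t+1}+d_t=k_t$.
\end{proof}

Thus a cut computed before the later stages are settled is too low at the optimal state, however good its slope, and it can play no part in the final certificate.

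\begin{rem}\label{remforward}
In forward-only DDP we have $k\notin J$ for $t<T$. Each of these stages then costs one more iteration, and the same proof gives $K\ge T+\Delta$.
\end{rem}

The bound is attained by ordinary DDP, on a problem that splits into $T-1$ unrelated pieces.

\begin{prop}\label{propsharp}
For any nonnegative integers $d_1,\ldots,d_{T-1}$ and $d_T=0$, there is a problem with these face dimensions, satisfying (H1) and (H3), on which forward-backward DDP with (H2), $\ell_t=0$ and no cut selection has an exact lower bound after $1+\Delta$ iterations.
\end{prop}
\begin{proof}
At stage $t<T$ we choose $y_t$ in the unit simplex of $\R^{d_t+1}$. At stage $t+1$ we pay $\omega_{t+1}\ge0$, subject to $\omega_{t+1}-s_{t+1}(i)=y_t(i)$ and $s_{t+1}(i)\ge0$ for all $i$. The optimal $y_t$ is the barycenter, so the face dimensions are as required. Assumption (H3) holds because $\mathcal B_{t+1}$ consists of unit vectors in the variable $y_t$, and all $d_t+1$ of them are needed to form a constant vector.

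Let $q_t=\sum_{s=t}^{T-1}1/(d_s+1)$. On the simplex, $\Q_{t+1}(y)=\max_iy(i)+q_{t+1}$, with minimum $q_t$. The cut for $\Q_{t+1}$ computed at a trial point $\bar y$ is $y\mapsto y(i)+a$. Here $i$ maximizes $\bar y(i)$, and $a\le q_{t+1}$ is the minimum of the current model of $\Q_{t+2}$. The cut is tight exactly when $a=q_{t+1}$.

If every coordinate $i$ has a tight cut, the model of $\Q_{t+1}$ has minimum $q_t$. If some $i$ has none, a small step from the barycenter toward the $i$-th vertex shows that the minimum is less than $q_t$. The next trial point $\bar y$ then has model value less than $q_t\le\Q_{t+1}(\bar y)$, so none of its maximal coordinates has a tight cut yet.

Let $k_t$ be the first iteration that produces a tight cut for $\Q_t$. The models increase, so all later cuts for $\Q_t$ are tight too. By the previous paragraph, iterations $k_{t+1},\ldots,k_{t+1}+d_t$ give tight cuts for all coordinates of $y_t$. Hence $k_t=k_{t+1}+d_t$. Since $k_T=1$, we get $k_1=1+\Delta$.
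\end{proof}

\section{Lower bound for approximate convergence}\label{secapprox}

Theorem \ref{thexact} leaves open the possibility that the error becomes negligible long before it vanishes. We now exclude this for well-conditioned problems. Assumption (H3) is not needed, and nothing is assumed about the size of the slopes computed by the run.

Let $\mathbf A$ be the constraint matrix of \eqref{lp}, let $S$ be the support of $x^*$, and let $M=\mathbf A[S]$. For a number $\kappa\ge2$, Assumption (H4) consists of the following conditions:
\begin{itemize}
\item[(a)] $M$ is square and invertible, and $x^*(i)\ge1/\kappa$ for $i\in S$. With $\lambda^*=M^{-\top}c[S]$, the reduced costs $\rho^*=c-\mathbf A^\top\lambda^*$ satisfy $\rho^*(i)\ge1/\kappa$ for $i\notin S$.
\item[(b)] The numbers $n_t$, $\|c\|_\infty$, $\|\mathbf A\|_p$ and $\|M^{-1}\|_p$, for $p\in\{1,\infty\}$, are at most $\kappa$.
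\item[(c)] For $t=2,\ldots,T$, $\Q_t$ is finite and $\kappa$-Lipschitz for $\|\cdot\|_1$ on some neighborhood of $x_{t-1}^*$.
\item[(d)] For $t=2,\ldots,T$, $\ell_t\le\Q_t(x_{t-1}^*)-(T-t)/\kappa$.
\end{itemize}
Conditions (a) and (b) say that the optimal basis is nondegenerate and well conditioned. Condition (c) is a local form of the usual Lipschitz assumption. Condition (d) prevents the initial bounds from already containing the answer, and holds trivially if $\ell_t=-\infty$. Note that
\begin{equation}\label{dualbounds}
\|\lambda^*\|_\infty\le\kappa^2,\qquad\|\rho^*\|_\infty\le\kappa+\kappa^3\le2\kappa^3 .
\end{equation}

We first show that a perturbation of the state can be absorbed at a cost independent of $T$. For $u\in\R^{n_t}$, let
$$
N_t(u)=\min\Big\{\sum_{s=t}^T\|w_s\|_1:\ w_t=u;\ \ A_sw_s+B_sw_{s-1}=0\mbox{ and }w_s\ge0\mbox{ off }S_s\mbox{ for all }s>t\Big\}.
$$
The function $N_t$ is subadditive and $N_t(u)\ge\|u\|_1$.

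\begin{lemma}\label{lemabsorb}
Under (H1) and (H4), $N_t(u)\le\Gamma\|u\|_1$ for all $t$ and $u$, where $\Gamma=3\kappa^6$.
\end{lemma}
\begin{proof}
We may assume that $t<T$ and $\|u\|_1=1$. For small $\varepsilon>0$, let $(x_{t+1},\ldots,x_T)$ attain $\Q_{t+1}(x_t^*+\varepsilon u)$, and put $w_s=(x_s-x_s^*)/\varepsilon$ for $s>t$. Then $(u,w_{t+1},\ldots,w_T)$ is feasible for $N_t(u)$.

Let $w=(0,\ldots,0,w_{t+1},\ldots,w_T)$. The only nonzero block of $\mathbf Aw$ is $-B_{t+1}u$, so $\|\mathbf Aw\|_1\le\kappa$. By (c), $\ip{c}{w}\le\kappa$. Hence
$$
\ip{\rho^*}{w}=\ip{c}{w}-\ip{\lambda^*}{\mathbf Aw}\le2\kappa^3 .
$$
Since $w\ge0$ on the complement $S^c$ of $S$, (a) gives $\|w[S^c]\|_1\le2\kappa^4$. From $w[S]=M^{-1}(\mathbf Aw-\mathbf A[S^c]w[S^c])$ we get $\|w[S]\|_1\le\kappa^2+2\kappa^6$. Thus $N_t(u)\le1+2\kappa^4+\kappa^2+2\kappa^6\le3\kappa^6$.
\end{proof}

\begin{thm}[Error of the lower bound after $K$ iterations]\label{thapprox}
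Let (H1), (H2) and (H4) hold. For every run and every $K\ge1$,
$$
\Q_1(x_0)-\underline{\Q}_K\ \ge\ \frac{\Delta}{19\kappa^{17}}-3\kappa^2K .
$$
\end{thm}

The idea is that the cuts of any one iteration ignore at least $\Delta$ active sign constraints in total. We follow a chain of cuts from stage 1 to stage $T$ and profit from violating the constraints they ignore. We pay only when the chain passes to an older iteration, and this happens at most $K$ times.

\begin{proof}
Fix a cut $\C_1^k$ with $k\le K$, and put $\eta=1/(19\kappa^{16})$.

\emph{Step 1: one direction per iteration.} Let $e_t=m_t-\operatorname{rank}A_t[S_t]$, so that $0\le e_t\le\kappa$. Since $M$ is square, $\sum_tm_t=\sum_t|S_t|$, and therefore $\sum_te_t=\Delta$.

Suppose that iteration $j\ge1$ computed a cut $\C_t^j$, with reduced costs $\rho_t^j$. By Lemma \ref{lemid}(iii), there is a set $Z_t^j$ of $e_t$ indices outside $S_t$ on which $\rho_t^j$ vanishes. If no cut was computed, put $Z_t^j=\emptyset$. Let $v^j=(v_1^j,\ldots,v_T^j)$ be the solution of $\mathbf Av^j=0$ that equals $-1$ on the sets $Z_t^j$ and $0$ on the rest of $S^c$. Put $v^0=0$. By (b),
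$$
\|v^j\|_\infty\le\kappa^2,\qquad\|v_t^j\|_1\le\kappa^3 .
$$

\emph{Step 2: a chain of cuts and a trajectory.} Start from $k_1=k$, $u_1=0$ and $z_0=x_0$. Given $k_t$ and $u_t$, put
$$
z_t=x_t^*+\eta(v_t^{k_t}+u_t).
$$
If $t<T$, continue as follows. When $k_t\ge1$, let $k_{t+1}$ maximize $\C_{t+1}^j(z_t)$ over the set $J$ used to build $\C_t^{k_t}$. When $k_t=0$, let $k_{t+1}=0$. Put
$$
u_t'=u_t+v_t^{k_t}-v_t^{k_{t+1}},
$$
and let $u_{t+1}$ be the block $w_{t+1}$ of a minimizer for $N_t(u_t')$.

Each $u_t$ is nonnegative off $S_t$. We have $z_t=x_t^*+\eta(v_t^{k_{t+1}}+u_t')$, together with $\mathbf Av^{k_{t+1}}=0$ and $A_{t+1}u_{t+1}+B_{t+1}u_t'=0$. Also $A_1v_1^{k}=0$. It follows that
\begin{equation}\label{zfeas}
A_tz_t+B_tz_{t-1}=b_t,\qquad t=1,\ldots,T.
\end{equation}

\emph{Step 3: the corrections $u_t$ are small.} Let $\chi_t=1$ if $k_{t+1}\neq k_t$, and $\chi_t=0$ otherwise. Since $K\ge k_1\ge\cdots\ge k_T\ge0$, we have $\sum_t\chi_t\le K$. By Lemma \ref{lemabsorb} and subadditivity,
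$$
N_{t+1}(u_{t+1})\le N_t(u_t')-\|u_t'\|_1\le\Big(1-\frac1\Gamma\Big)N_t(u_t')\le\Big(1-\frac1\Gamma\Big)N_t(u_t)+2\kappa^3\Gamma\chi_t .
$$
As $N_1(u_1)=0$ and $2\kappa^3\Gamma^2=18\kappa^{15}$, summing geometric series gives
\begin{equation}\label{ubound}
\max_t\|u_t\|_1\le18\kappa^{15},\qquad U:=\sum_t\|u_t\|_1\le18\kappa^{15}K .
\end{equation}

\emph{Step 4: the trajectory bounds the cut.} Let $\sigma$ be the last stage with $k_\sigma\ge1$, and let $t\le\sigma$. By \eqref{ubound}, $\|z_t-x_t^*\|_\infty\le19\kappa^{15}\eta=1/\kappa$, so $z_t\ge0$ on $S_t$. Off $S_t$, the vector $z_t$ can be negative only on $Z_t^{k_t}$, where $\rho_t^{k_t}$ vanishes. Thus $\ip{\rho_t^{k_t}}{z_t}\ge0$. With $k_{T+1}=1$, relations \eqref{identity} and \eqref{zfeas} give
$$
\C_t^{k_t}(z_{t-1})\le\ip{c_t}{z_t}+\C_{t+1}^{k_{t+1}}(z_t).
$$
Summing over $t\le\sigma$ and setting $\ell_{T+1}=0$, we obtain $\C_1^k(x_0)\le\sum_{t\le\sigma}\ip{c_t}{z_t}+\ell_{\sigma+1}$. Equivalently,
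$$
\Q_1(x_0)-\C_1^k(x_0)\ \ge\ \ip{c}{x^*-z}+\sum_{t>\sigma}\ip{c_t}{z_t-x_t^*}+\big(\Q_{\sigma+1}(x_\sigma^*)-\ell_{\sigma+1}\big).
$$

We bound the three terms. By \eqref{zfeas}, (a) and \eqref{dualbounds},
$$
\ip{c}{x^*-z}=\ip{\rho^*}{x^*-z}\ge\frac\eta\kappa\sum_{t\le\sigma}e_t-2\eta\kappa^3U .
$$
The second term is at least $-\eta\kappa U$, because $z_t-x_t^*=\eta u_t$ for $t>\sigma$. By (d) and $\eta e_t\le1$, the third term is at least $(T-\sigma-1)_+/\kappa\ge(\eta/\kappa)\sum_{\sigma<t<T}e_t$. Using $e_T\le\kappa$ and \eqref{ubound}, we conclude that
$$
\Q_1(x_0)-\C_1^k(x_0)\ge\frac\eta\kappa(\Delta-\kappa)-54\eta\kappa^{18}K\ge\frac{\Delta}{19\kappa^{17}}-3\kappa^2K .
$$
\end{proof}

We have not tried to optimize the powers of $\kappa$. If $\kappa$ is fixed, $\Delta\ge aT$ and $\delta\le a/(38\kappa^{17})$, then an error $\delta T$ requires at least $aT/(114\kappa^{19})$ iterations. DDP, which visits all stages at every iteration, then solves $\Omega(T^2)$ subproblems.

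\section{Convergence analysis of DDP with cut lifting}\label{seclift}

For the algorithm of Section \ref{secliftalgo}, put
$$
\overline\theta^k=\sum_{t=1}^Tf_t(x_t^k,x_{t-1}^k),\qquad r_t^k=\theta_t^k-V_t^k(x_{t-1}^k)\ge0 .
$$
Since $P_t^{k-1}\subseteq\Lambda_t$, we have
\begin{equation}\label{subbellman}
V_t^k(x)\le f_t(y,x)+V_{t+1}^k(y)\qquad\mbox{for all $x$ and all }y\in\mathcal X_t .
\end{equation}
Applying this along $x^*$ gives $\theta_1^k\le\Q_1(x_0)$. On the other hand, $\overline\theta^k$ is at least the Lagrangian of \eqref{lp} at $(x^k,\lambda^*)$, so $\overline\theta^k\ge\Q_1(x_0)$. Both bounds are computable.

\begin{thm}[Rate independent of the horizon]\label{thlift}
Let the sets $\mathcal X_t$ be bounded. Suppose that each stage has at most $m$ coupling equations, that the sides of the boxes $\Lambda_t$ have length at most $L$, and that $\|b_t-B_tx-A_ty\|_1\le R$ for $x\in\mathcal X_{t-1}$, $y\in\mathcal X_t$ and $t\ge2$. Then DDP with cut lifting satisfies
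$$
\frac1T\min_{k\le K}\big(\overline\theta^k-\theta_1^k\big)\le
\begin{cases}2RL(1+\ln K)/K&\mbox{if }m=1,\\ 4RL\,K^{-1/m}&\mbox{if }m\ge2.\end{cases}
$$
\end{thm}
\begin{proof}
From $f_t(x_t^k,x_{t-1}^k)=\theta_t^k-V_{t+1}^k(x_t^k)$ we get
\begin{equation}\label{gapid}
\overline\theta^k-\theta_1^k=\sum_{t=2}^Tr_t^k .
\end{equation}
This telescoping identity is the one used in \cite{efroni,leclere}.

Fix $t\ge2$. For $x=x_{t-1}^k$ and $V=V_{t+1}^k$, the infimum in \eqref{liftop} is an $R$-Lipschitz function of $\lambda$ for $\|\cdot\|_\infty$. Its value at $\lambda_t^k$ is $\theta_t^k$, and because of lifting its maximum over $P_t^{k-1}$ is $V_t^k(x_{t-1}^k)$. Therefore $r_t^k\le Ra_k$, where $a_k=\min_{j<k}\|\lambda_t^k-\lambda_t^j\|_\infty\le L$.

For $0<s\le L$, the points $\lambda_t^k$ with $a_k>s$ are more than $s$ apart, so there are at most $\lceil L/s\rceil^m\le(2L/s)^m$ of them. Hence
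$$
\sum_{k\le K}a_k=\int_0^L|\{k\le K:a_k>s\}|\,ds\le\int_0^{2L}\min\{K,(2L/s)^m\}\,ds .
$$
Splitting the last integral at $s=2LK^{-1/m}$ bounds it by $2L(1+\ln K)$ if $m=1$, and by $4LK^{1-1/m}$ if $m\ge2$. It remains to average \eqref{gapid} over $k\le K$.
\end{proof}

Under (H4), the boxes can be taken with sides $[-\kappa^2,\kappa^2]$, by \eqref{dualbounds}. So Theorems \ref{thapprox} and \ref{thlift} apply together to well-conditioned families with uniformly bounded sets $\mathcal X_t$ and $\Delta\ge aT$. For a small fixed error per stage, DDP solves $\Omega(T^2)$ subproblems on each such family, and DDP with cut lifting solves $O(T)$.

\section{The inventory problem}\label{secinv}

\subsection{Bounds with and without lifting}

A fixed error per stage could also be reached with $O(T)$ work by discretizing the state. For the inventory problem of \cite{guigues} we show that lifting gives the exact solution with $O(T)$ work. In the form \eqref{lp}, this problem is
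\begin{equation}\label{inv}
\min\Big\{\sum_{t=1}^Tc_tu_t+hy_t^++\pi y_t^-\;:\;u_t+y_{t-1}-y_t=D_t,\ (u_t,y_t^+,y_t^-)\ge0\Big\}.
\end{equation}
Here $u_t$ is the quantity ordered, $c_t$ is now a scalar, and $y_t$ abbreviates the net stock $y_t^+-y_t^-$. We take $y_0=0$, $D_t>0$, $h>0$ and $0<c_t\le\bar c<\pi$, and we exclude ties:
\begin{equation}\label{noties}
c_s\neq c_t+h(s-t)\qquad\mbox{for }t<s .
\end{equation}
We put $c_{T+1}=0$, so \eqref{noties} also holds for $s=T+1$.

Call $\tau\le T$ an \emph{order stage} if $c_\tau<c_s+h(\tau-s)$ for all $s<\tau$. Its \emph{lot} is $\{\tau,\ldots,\tau'-1\}$, where $\tau'$ is the next order stage, or $T+1$ if there is none. Let $W=\lfloor\bar c/h\rfloor+1$. Since $hW>\bar c$, every lot has at most $W$ periods. Let $N$ be the number of lots with at least two periods.

Let $x^*$ order, at each order stage, the whole demand of its lot, and let $y^*$ be the resulting net stocks. For $t$ in the lot of $\tau$, put $p_t^*=c_\tau+h(t-\tau)$, and put $p_{T+1}^*=0$. For a multiplier $p$ at stage $t$ and a multiplier $q$ at stage $t+1$, the reduced costs of $(u_t,y_t^+,y_t^-)$ are
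\begin{equation}\label{invrho}
(c_t-p,\ \ h+p-q,\ \ \pi-p+q).
\end{equation}
For $(p,q)=(p_t^*,p_{t+1}^*)$ they vanish on the support of $x^*$ and are positive elsewhere. So $x^*$ is the unique optimal solution, and the optimal value is $\sum_tp_t^*D_t$. We have $d_t=1$ if $t$ starts a lot with at least two periods, and $d_t=0$ otherwise. Thus $\Delta=N$.

\begin{thm}[DDP with and without lifting on the inventory problem]\label{thinv}
For problem \eqref{inv}:
\begin{itemize}
\item[(i)] Every run with $\ell_t<0$ needs at least $N+1$ iterations to make its lower bound exact.
\item[(ii)] Let $\gamma>0$ be a lower bound on $c_t$, $D_t$ and $|c_s-c_t-h(s-t)|$ for all distinct stages $s,t\le T$. If $\ell_t\le0$, Theorem \ref{thapprox} holds with $\Delta=N$ and with $\kappa$ depending only on $\gamma,\bar c,h,\pi$.
\item[(iii)] Apply DDP with cut lifting with $\Lambda_t=[0,c_t]$ and $\lambda_t^0=0$, always taking for $\lambda_t^k$ an endpoint of the interval of maximizers. At iteration $K_0=2W^2+W+1$, the lower bound is exact and the forward pass returns $y^*$, whatever the horizon and the demands.
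\end{itemize}
\end{thm}
\begin{proof}
A cut built from a multiplier $p$ has slope $-p$ in the net stock. We call $p$ its \emph{price}.

\par(i) We verify (H3). At an order stage $\tau$, the first component of \eqref{invrho} must vanish, so $c_\tau$ is the only possible price in $\mathcal B_\tau$. Now let $\tau<t<\tau'$, and take an extreme point defining an element of $\mathcal B_t$. Its reduced costs are \eqref{invrho}, where $q$ is the $\mu$-average of the prices in $\mathcal B_{t+1}$.

The third component is positive. Indeed, if $t<\tau'-1$ the second component vanishes and the two add up to $h+\pi$, while if $t=\tau'-1$ we have $q=c_{\tau'}\ge0$ and $p\le c_t<\pi$. So if $p\neq c_t$, Lemma \ref{lemid}(iii) gives $p=q-h$. In that case $\mu$ is a unit vector, since otherwise $\mu$ and $p$ could be perturbed together in both directions.

By induction, the prices in $\mathcal B_{\tau+1}$ have the form $c_s-h(s-\tau-1)$ with $\tau<s\le\tau'$. If $d_\tau=1$, a failure of (H3) at $\tau$ would require one of them to equal $c_\tau+h$, which \eqref{noties} forbids. Since $\Q_t\ge0>\ell_t$, Theorem \ref{thexact} applies.

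\par(ii) We verify (H4). The matrix $M$ is block diagonal, with one block per lot. The inverse of a block forms partial sums, so $\|M^{-1}\|_1$ and $\|M^{-1}\|_\infty$ are at most $W$. Both norms of $\mathbf A$ are at most 5. The basic variables are at least $\gamma$, and the nonbasic reduced costs are at least $\min(\gamma,h,\pi-\bar c)$.

The function $\Q_t$ is finite and polyhedral. Its subgradients at the optimal state come from optimal dual solutions $(p_t,\ldots,p_T)$ of the remaining problem. These satisfy $p_{s+1}-h\le p_s\le c_s$, with $p_s=c_s$ at order stages and $p_{T+1}=0$. Hence $-hW\le p_t\le\bar c$, which gives (c). Finally, each demand $D_s$ with $s>t$ is either ordered at $s$ or held at $s-1$. So $\Q_t(x_{t-1}^*)\ge\gamma\min(\gamma,h)(T-t)$, which gives (d).

\par(iii) We express everything in net stocks, writing $x$ for the incoming one and $y$ for the outgoing one. After the other variables are minimized out,
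$$
f_t(y,x)=c_t(y+D_t-x)_++hy_++\pi y_-,
$$
$$
(\mathcal L_t^PV)(x)=\max_{p\in P}\{p(D_t-x)+a(p)\},\qquad a(p)=\inf_y\{py+hy_++\pi y_-+V(y)\}.
$$
By backward induction, each $V_t^k$ is finite, has slopes in $[-c_t,0]$, and is bounded below because price 0 is stored. Since $\pi>\bar c$, all minimizers $y$ in the lifting step and in the forward pass are nonnegative. In particular, for $V=V_{t+1}^k$ the function $a$ is nondecreasing on $[0,c_t]$, and its breakpoints lie in $P_{t+1}^{k-1}-h$.

It follows that $\lambda_t^k\in\{0,c_t\}\cup(P_{t+1}^{k-1}-h)$. So every nonzero price stored at stage $t$ is a positive number of the form $c_s-h(s-t)$ with $s\ge t$. There are at most $W$ such numbers. Call stage $t$ \emph{quiet} at iteration $k$ if $\lambda_t^k\in P_t^{k-1}$, in which case $r_t^k=0$. Each stage is quiet at all but at most $W$ iterations.

Fix a lot $\{\tau,\ldots,\tau'-1\}$. At most $2W+1$ stages lie in $[\tau-W,\tau']$, so at some iteration $k\le K_0$ they are all quiet. In Steps 1 and 2 we work at this iteration, and write $V_t$, $P_t$ and $y_t$ for $V_t^k$, $P_t^{k-1}$ and the trial net stocks. At the quiet stages,
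\begin{equation}\label{quiet}
V_t(y_{t-1})=f_t(y_t,y_{t-1})+V_{t+1}(y_t).
\end{equation}

\emph{Step 1: if $\sigma\in\{\tau,\tau'\}$ and $\sigma\le T$, then $y_{\sigma-1}=0$.} Suppose that $y_{\sigma-1}>0$, and let $t_0=\max(1,\sigma-W)$. By \eqref{subbellman} and \eqref{quiet}, the stocks $y_{t_0},\ldots,y_{\sigma-1}$ minimize $\sum_{t=t_0}^{\sigma-1}f_t+V_\sigma$ for the given $y_{t_0-1}$. Let $s$ be the last stage in $[t_0,\sigma-1]$ at which $y_s+D_s-y_{s-1}>0$, or $s=t_0$ if there is none. The stocks $y_s,\ldots,y_{\sigma-1}$ are positive. Decrease them all by a small $\varepsilon>0$. This raises $V_\sigma$ by at most $c_\sigma\varepsilon$.

If an order was placed at $s$, we save $(c_s+h(\sigma-s))\varepsilon>c_\sigma\varepsilon$. Otherwise $y_{t_0-1}>0$, so $t_0=\sigma-W$ and we save $hW\varepsilon>c_\sigma\varepsilon$. Both cases contradict minimality.

Since $pD_\sigma+a(p)$ is increasing in $p$, it follows that $\lambda_\sigma^k=c_\sigma$. As $\sigma$ is quiet, $c_\sigma\in P_\sigma$. Writing $g_\sigma(x)=-c_\sigma x$, we obtain
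\begin{equation}\label{locallin}
V_\sigma\ge V_\sigma(0)+g_\sigma,\quad\mbox{with equality on }(-\infty,D_\sigma].
\end{equation}
For $\sigma=T+1$, both $V_\sigma$ and $g_\sigma$ vanish identically.

\emph{Step 2: the stored prices certify the cost of the lot.} We claim that
\begin{equation}\label{certif}
\mathcal L_\tau^{P_\tau}\circ\cdots\circ\mathcal L_{\tau'-1}^{P_{\tau'-1}}\,g_{\tau'}\ \ge\ g_\tau+\sum_{t=\tau}^{\tau'-1}p_t^*D_t .
\end{equation}
Put $U_{\tau'}=V_{\tau'}(0)+g_{\tau'}$ and $U_t=\mathcal L_t^{P_t}U_{t+1}$ for $t=\tau'-1,\ldots,\tau$. Then $U_t\le V_t$. We show by backward induction that $U_t$ is finite, convex and equal to $V_t$ near $y_{t-1}$. For $t=\tau'$ this follows from Step 1.

Assume it for $t+1$, and let $p\in P_t$ be the price of a cut of $V_t$ that is active at $y_{t-1}$. The function
$$
y\mapsto p(y+D_t-y_{t-1})+hy_++\pi y_-+V_{t+1}(y)
$$
has minimum $V_t(y_{t-1})$. By \eqref{quiet} and $0\le p\le c_t$, this minimum is attained at $y_t$. If we replace $V_{t+1}$ by $U_{t+1}$, then $y_t$ remains a local, hence global, minimizer with the same value. So every cut of $V_t$ active at $y_{t-1}$ is also a cut of $U_t$. This completes the induction.

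By convexity and \eqref{locallin}, $U_\tau\ge V_\tau(0)+g_\tau$. Moreover, by \eqref{quiet}, Step 1 and $0\le p_t^*\le c_t$,
$$
V_\tau(0)-V_{\tau'}(0)=\sum_{t=\tau}^{\tau'-1}f_t(y_t,y_{t-1})\ge\sum_{t=\tau}^{\tau'-1}\big(p_t^*(y_t+D_t-y_{t-1})+hy_t\big)\ge\sum_{t=\tau}^{\tau'-1}p_t^*D_t .
$$
The last step uses $p_{t+1}^*=p_t^*+h$ inside the lot, $y_{\tau-1}=0$ and $y_{\tau'-1}\ge0$. This proves \eqref{certif}.

\emph{Step 3: the certificates combine.} Inequality \eqref{certif} involves only the stored prices, and it stays true when they are enlarged. So at iteration $K_0$ it holds for all lots simultaneously. Composing over the lots gives $V_1^{K_0}(0)\ge\sum_tp_t^*D_t$. Since $\theta_1^{K_0}\ge V_1^{K_0}(0)$, the lower bound is exact.

\emph{Step 4: the forward pass at iteration $K_0$.} By Step 3, the inequalities \eqref{subbellman} are equalities along $y^*$. So $y_t^*$ minimizes $\psi_t=f_t(\cdot,y_{t-1}^*)+V_{t+1}^{K_0}$, and it remains to prove uniqueness. To the right of $(y_{t-1}^*-D_t)_+$, the slopes of $\psi_t$ are $c_t+h$ or $c_t+h(s-t)-c_s$ with $s>t$, and none of them is zero. Hence a second minimizer can exist only if $t$ is not an order stage and $y_t^*-\varepsilon\ge0$ is a minimizer for all small $\varepsilon>0$.

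In that case let $\tau$ start the lot of $t$, and decrease $y_\tau^*,\ldots,y_t^*$ by $\varepsilon$. This lowers the costs of stages $\tau,\ldots,t-1$ and leaves $f_t+V_{t+1}^{K_0}$ unchanged. By \eqref{subbellman}, $V_1^{K_0}(0)$ would be below the optimal value, contradicting Step 3.
\end{proof}

\subsection{Comparison with the published experiments}

The instances of \cite{guigues} have $c_t=1.5+\cos(30^\circ t)$, $h=0.2$, $\pi=2.8$ and $D_t=5+t/2$. They satisfy \eqref{noties}, and by periodicity $\gamma$ can be chosen independently of $T$. The lots with more than one period start at $t=7,19,31,\ldots$ The initial stock is 10 rather than 0. It is used up during the first two periods, so $d_1=d_2=0$ and the solution is unchanged from stage 3 on. The proof of (i) therefore applies as it stands.

\begin{center}
\begin{tabular}{|c||c|c|}
\hline
$T$ & Lower bound $1+\Delta$ & Iterations of DDP reported in \cite{guigues}\\
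\hline
96 & 9 & 17\\
600 & 51 & 72 (78 with cut selection)\\
\hline
\end{tabular}
\end{center}

The comparison is only indicative, because the experiments stop at a small positive tolerance (about $10^{-6}$ in relative terms for $T=600$). The reported counts are smaller than $T$, so we compare them with Theorem \ref{thexact} rather than with Remark \ref{remforward}.

The theorem also sheds light on the discarded cuts. For $T=600$, the stage inspected in \cite{guigues} is $t=401$. It is an order stage, so $\Q_{401}$ is affine near the optimal state and one cut describes it there. But $\sum_{s\ge401}d_s=17$, so the cuts of the first 17 iterations are all too low at that state, wherever they are computed.

\section{Conclusion}

The number of iterations of DDP on a linear program is bounded below by a quantity that can be read off the optimal solution and that adds up over the stages. On well-conditioned problems a proportional bound holds for approximate solutions. Neither the choice of trial points nor cut selection can avoid these bounds. Recomputing the intercepts of old cuts does avoid them, so dominated cuts can carry useful slopes.

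Some questions remain open:
\begin{itemize}
\item Our lower bounds use basic dual solutions. Some restriction is necessary, since an optimal dual solution of \eqref{lp} would give an exact bound in one sweep. We have not treated the dual solutions returned by interior point methods.
\item We do not know whether DDP with cut lifting terminates exactly in $o(T)$ iterations on every well-conditioned family.
\item It would be useful to find the counterpart of $\Delta$ for SDDP, and to test whether lifting only a few cuts per iteration pays off in practice.
\end{itemize}

\end{document}
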